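\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of posterior contraction in mixed-scale density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior for the joint density of continuous and discrete variables can be obtained by rounding a latent continuous vector. Canale and Dunson gave conditions on the latent prior under which the posterior contracts at a given rate. In this note we prove their theorem by integrating one pointwise inequality. The proof is self-contained. It needs no tests, no lemma bounding the posterior denominator from below, and no comparison of Kullback--Leibler neighborhoods before and after rounding. It gives an explicit bound at every sample size, and the same inequality yields their consistency theorem. An example shows that the Hellinger form of the theorem requires the entropy to be measured in the Hellinger distance.
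\end{abstract}

\noindent\textbf{Keywords:} Change of measure; Hellinger affinity; Latent variables; Nonparametric Bayes; Posterior contraction

\section{Introduction}

This note concerns Bayesian estimation of a joint density when some coordinates are continuous and the others are counts or ordered categories. \citet{CD} induce a prior by thresholding latent variables. Their main result, Theorem 2, states that the entropy, sieve and prior mass conditions of \citet{GGV} need only be checked for the latent prior. Sharper rates for normal mixtures were later found by \citet{NP}.

The proof of Canale and Dunson carries each condition over to the observed scale, and then calls on the testing theorem and the denominator lemma of \citet{GGV}. Tests can be avoided by the method of \citet{Walker} and \citet{WLP}. The simplest proof of this kind that we know is that of \citet{MH}, for data without rounding. It combines three lemmas, which concern the denominator, the complement of the sieve, and convex sets separated from the truth. Under rounding, either route also needs a comparison of the latent and observed Kullback--Leibler (KL) neighborhoods. This step is delicate, because rounding can increase the second moment of a log likelihood ratio. The inclusion used by Canale and Dunson is in fact false (Example~\ref{ex:kl}), though it can be repaired with a further inequality of \citet[equation (21)]{GMS}.

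Our aim is to shorten this route. We apply Chebyshev's inequality to the latent sample, for one density at a time, and record the result as a linear inequality between probabilities of an arbitrary event. Being linear, it can be averaged over the prior, which makes the denominator lemma unnecessary. Being valid for all events, it holds for those determined by the rounded data, which makes the comparison of neighborhoods unnecessary. What remains is to bound a single Hellinger affinity, in which the complement of the sieve is just one more term.

The ingredients have precedents. The iteration that bounds the affinity goes back to Le Cam \citep[see][Chapter 16]{LeCam}, and is an integrated form of the argument in \citet[Proposition 1]{WLP} and \citet[Lemma 3]{MH}. Truncating the true law at a multiple of the prior predictive law is an idea from the theory of remote contiguity of \citet[Lemma 3.3]{Kleijn}, where it is combined with tests. \citet{Jiang} obtains explicit finite-sample bounds from minimax tests, under a stronger moment condition on likelihood ratios. Our contribution is to put the first two ideas together with the change of measure made on the latent scale.

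Sections 2 and 3 fix the notation and the model. Section 4 states the results, and the Appendix proves them.

\section{Preliminaries and notation}

An observation $y=(y_1,y_2)$ has a continuous part $y_1\in\mathcal{Y}\subseteq\R^{p_1}$ and a discrete part $y_2$ with $p_2=p-p_1$ coordinates, each having finitely or countably many levels. Let $\mu$ be the product of Lebesgue and counting measure, and let $\F$ be the set of probability densities with respect to $\mu$. The data $\by_1,\dots,\by_n$ are independent with density $f_0\in\F$, and $d_{KL}(f_0,f)=\int f_0\log(f_0/f)\,d\mu$. We say that $f_0$ is in the KL support of a prior if $\{f:d_{KL}(f_0,f)<\eta\}$ has positive prior mass for all $\eta>0$.

Throughout, $d$ is one of the distances
\[
\|f-f'\|=\int|f-f'|,\qquad d_H(f,f')=\Big\{\int\big(\sqrt f-\sqrt{f'}\big)^2\Big\}^{1/2},
\]
and $J(\delta,S)$ is the logarithm of the least number of $d$-balls of radius $\delta$ that cover $S$. The Cauchy--Schwarz inequality gives $\|f-f'\|\le 2d_H(f,f')$. Hence, for both choices of $d$,
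\begin{equation}\label{eq:aff}
\int\sqrt{ff'}=1-\tfrac12 d_H^2(f,f')\le\exp\{-d^2(f,f')/8\}.
\end{equation}

\section{Rounding prior}

Let $\F^*$ be the set of Lebesgue densities on $\R^p$. The model of \citet{CD} is
\[
y=h(y^*)=\big(h_1(y_1^*),h_2(y_2^*)\big),\qquad y^*\sim f^*,\qquad f^*\sim\Pi^*,
\]
where $\Pi^*$ is a prior on $\F^*$. The map $h_1$ acts on each coordinate by a monotone differentiable bijection, and $h_2$ thresholds each coordinate. With $A_{y_2}=h_2^{-1}(\{y_2\})$, the density of $y$ is
\begin{equation}\label{eq:g}
g(f^*)(y)=\int_{A_{y_2}}f^*\big(h_1^{-1}(y_1),y_2^*\big)\,\big|\det Dh_1^{-1}(y_1)\big|\,dy_2^*.
\end{equation}
The rounding prior $\Pi$ is the image of $\Pi^*$ under $g$. As usual, $f^*(y^*)$ is taken to be jointly measurable in $(f^*,y^*)$, and sieves are taken to be measurable.

We need one fact about distances. If $\pi$ is a probability measure on $S\subset\F^*$ and $u^*\in\F^*$, then
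\begin{equation}\label{eq:mix}
d\Big(\int_S g(f^*)\,d\pi,\ g(u^*)\Big)\le\sup_{f^*\in S}d(f^*,u^*).
\end{equation}
Indeed, let $\varphi(a,b)$ be $|a-b|$ or $(\sqrt a-\sqrt b)^2$, according to the choice of $d$. The triangle or the Cauchy--Schwarz inequality gives $\varphi(\int a,\int b)\le\int\varphi(a,b)$ for integrable $a,b\ge0$. Applying this to the joint integral over $f^*$ and $y_2^*$, and then integrating over $y$, gives $\int\varphi\{\int g(f^*)\,d\pi,g(u^*)\}\,d\mu\le\iint\varphi(f^*,u^*)\,dy^*\,d\pi$, which implies \eqref{eq:mix}.

\section{Theoretical properties}

Write
\[
L_f=\prod_{i=1}^n f(\by_i),\qquad L_0=L_{f_0},\qquad m_S=\int_S L_{g(f^*)}\,d\Pi^*,\qquad m=m_{\F^*}.
\]
Integrals of these functions of the sample are with respect to $\mu^n$. For a radius $r>0$, let
\[
V=\{f^*:d(g(f^*),f_0)\ge r\},\qquad w=\Pi\{f:d(f,f_0)\ge r\mid\by_1,\dots,\by_n\}.
\]
Then $0\le w\le1$, and Bayes' formula reads $mw=m_V$. Multiply the identity $L_0=(L_0-Km)_++\min(L_0,Km)$ by $w$, and bound the minimum by the geometric mean. Since $w\le\sqrt w\le1$, this gives, for every $K>0$,
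\begin{equation}\label{eq:key}
L_0\,w\le(L_0-Km)_++\sqrt{KL_0\,m_V}.
\end{equation}
Both theorems follow from \eqref{eq:key}. The prior mass near the truth controls the first term, and the next lemma controls the second.

\begin{lemma}\label{lem}
For every $\F_n^*\subset\F^*$ and $0<\delta<r/2$,
\[
\int\sqrt{L_0\,m_V}\le\Pi^*(\F_n^{*C})^{1/2}+\exp\{J(\delta,\F_n^*)-n(r-2\delta)^2/8\}.
\]
\end{lemma}

We keep the numbering of \citet{CD}, and begin with strong consistency.

\begin{theorem}\label{th:cons}
Let $d$ be the $L_1$ distance and let $f_0$ be in the KL support of $\Pi$. Assume that to every $\epsilon>0$ there correspond $\delta<\epsilon$, $\beta<\epsilon^2/8$, $c_1,c_2>0$ and sets $\F_n^*\subset\F^*$ satisfying, for all large $n$,
\begin{itemize}
\item[$(i)$] $\Pi^*(\F_n^{*C})\le c_1e^{-nc_2}$;
\item[$(ii)$] $J(\delta,\F_n^*)<n\beta$.
\end{itemize}
Then $\Pi\{f:\|f-f_0\|<\epsilon\mid\by_1,\dots,\by_n\}\to1$ almost surely under $f_0$, for every $\epsilon>0$.
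\end{theorem}

The main theorem concerns rates. Given $\epsilon_n>0$ and any one $f_0^*$ with $g(f_0^*)=f_0$, put
\[
B_n^*=\Big\{f^*:\int f_0^*\log\frac{f_0^*}{f^*}\le\epsilon_n^2,\ \int f_0^*\Big(\log\frac{f_0^*}{f^*}\Big)^2\le\epsilon_n^2\Big\}.
\]

\begin{theorem}\label{th:rate}
Let $d$ be the $L_1$ or the Hellinger distance, and let $U=\{f:d(f,f_0)\le M\epsilon_n\}$. Assume that $C>0$ and $\F_n^*\subset\F^*$ satisfy
\begin{itemize}
\item[$(iii)$] $J(\epsilon_n,\F_n^*)<Cn\epsilon_n^2$;
\item[$(iv)$] $\Pi^*(\F_n^{*C})\le\exp\{-(C+4)n\epsilon_n^2\}$;
\item[$(v)$] $\Pi^*(B_n^*)\ge\exp\{-Cn\epsilon_n^2\}$.
\end{itemize}
Then, for every $M\ge2+2\sqrt{3C+4}$,
\[
E_{f_0}\,\Pi(U^C\mid\by_1,\dots,\by_n)\le\frac{2}{n\epsilon_n^2}.
\]
In particular, if $(iii)$--$(v)$ hold for all large $n$ and $n\epsilon_n^2\to\infty$, the posterior probability of $U^C$ tends to zero in $P_{f_0}$-probability.
\end{theorem}

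\begin{remark}
Here the entropy is measured in the distance of the conclusion, as in \citet{GGV}. Canale and Dunson define $J$ only for $L_1$, but state the conclusion for both distances. For $L_1$ the hypotheses above are exactly theirs. Their Hellinger statement must be read with Hellinger entropy, because Example~\ref{ex:hell} shows that it is false with $L_1$ entropy.
\end{remark}

The following two examples are not used in the proofs of the theorems. The first shows why we keep condition $(v)$ on the latent scale.

\begin{example}\label{ex:kl}
Define $B_n\subset\F$ like $B_n^*$, with $f_0$ and $f$ in place of $f_0^*$ and $f^*$. The inclusion $g(B_n^*)\subseteq B_n$ used by \citet{CD} can fail. Let $p_1=p_2=1$, let $h_1$ be the identity, let $h_2$ be constant on $[0,1)$, and let $f_0^*$ be uniform on $[0,1)^2$. Let $f^*$ equal $3$ on $[0,s)\times[0,\frac12)$, $5$ on $[0,s)\times[\frac12,1)$, and $(1-4s)/(1-s)$ on the rest of the square. Up to $O(s^2)$, the two integrals in $B_n^*$ are
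\[
(3-\tfrac12\log15)\,s<1.65\,s,\qquad \tfrac12(\log^23+\log^25)\,s<1.899\,s.
\]
After rounding, the second is at least $s\log^24>1.92\,s$. So for $s=\epsilon_n^2/1.9$ and small $\epsilon_n$ we have $f^*\in B_n^*$ but $g(f^*)\notin B_n$.
\end{example}

\begin{example}\label{ex:hell}
There are a fixed prior, a density $f_0$ and a sequence $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$ such that $(iii)$--$(v)$ hold with $L_1$ entropy and yet, along a subsequence,
\[
E_{f_0}\,\Pi\{f:d_H(f,f_0)<\tfrac12\sqrt{\epsilon_n}\mid\by_1,\dots,\by_n\}\to0.
\]
Thus the Hellinger rate $\sqrt{\epsilon_n}$, which follows from the $L_1$ case of Theorem~\ref{th:rate} and $d_H^2(f,f_0)\le\|f-f_0\|$, cannot be improved under these hypotheses. The construction is given at the end of the Appendix.
\end{example}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]
We may assume that $J(\delta,\F_n^*)$ is finite. Partition $V$ into $S_0=V\setminus\F_n^*$ and at most $\exp J(\delta,\F_n^*)$ nonempty sets $S_1,S_2,\dots$ of diameter at most $2\delta$. Then $\sqrt{m_V}\le\sum_j\sqrt{m_{S_j}}$, and $\int\sqrt{L_0m_{S_0}}\le\Pi^*(S_0)^{1/2}$ by the Cauchy--Schwarz inequality. It remains to show that $\int\sqrt{L_0m_{S_j}}\le\rho^n$ for $j\ge1$, where $\rho=\exp\{-(r-2\delta)^2/8\}$.

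Fix $u^*\in S_j$. For a probability measure $\pi$ on $S_j$, the mixture $\int g(f^*)\,d\pi$ is within $2\delta$ of $g(u^*)$ by \eqref{eq:mix}, so its distance from $f_0$ is at least $r-2\delta$. By \eqref{eq:aff},
\[
\int\Big\{f_0(y)\int_{S_j}g(f^*)(y)\,d\pi\Big\}^{1/2}d\mu(y)\le\rho\,\Big\{\int_{S_j}d\pi\Big\}^{1/2}.
\]
By homogeneity this holds for every finite measure $\pi$. Use it with $d\pi=\prod_{i<k}g(f^*)(\by_i)\,d\Pi^*$, which is finite for almost every sample, to integrate $\by_k$ out of $\sqrt{L_0m_{S_j}}$ for $k=n,\dots,1$. Each step gives a factor $\rho$, and what is left is $\Pi^*(S_j)^{1/2}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Take $r=\epsilon$ and use the hypothesis at $\epsilon/4$, so that $r-2\delta>\epsilon/2$ and $\beta<\epsilon^2/128$. Let $K=e^{n\eta}$ with $0<\eta<\min(c_2,\epsilon^2/32)$.

For the first term of \eqref{eq:key} we follow \citet{Schwartz}. If $d_{KL}(f_0,f)<\eta$, the strong law of large numbers gives $KL_f/L_0\to\infty$ almost surely. Such $f$ have positive prior mass, so Fubini's theorem and Fatou's lemma give $Km/L_0\to\infty$ almost surely. Hence, almost surely, \eqref{eq:key} reduces for large $n$ to $w\le\sqrt{Km_V/L_0}$. By Lemma~\ref{lem}, for large $n$ this bound has expectation at most
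\[
e^{n\eta/2}\big(\sqrt{c_1}\,e^{-nc_2/2}+e^{-3n\epsilon^2/128}\big).
\]
These numbers are summable, so $w\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Put $t=n\epsilon_n^2$, $K=e^{(C+2)t}$ and $r=M\epsilon_n$. Represent the data as $\by_i=h(\by_i^*)$, with the $\by_i^*$ drawn independently from $f_0^*$.

For $f^*\in B_n^*$, the sum $\sum_i\log(f_0^*/f^*)(\by_i^*)$ has mean and variance at most $t$. By Chebyshev's inequality, $\prod_if_0^*(\by_i^*)\le e^{2t}\prod_if^*(\by_i^*)$ outside an event of probability at most $1/t$. Integrating over the latent samples that are rounded into $D=\{L_0>Km\}$ gives
\[
\int_D L_0\le\frac1t+e^{2t}\int_D L_{g(f^*)}.
\]
Average this over $f^*\sim\Pi^*(\cdot\mid B_n^*)$. By $(v)$ we obtain $\int_DL_0\le1/t+K\int_Dm$, that is, $\int(L_0-Km)_+\le1/t$.

Now integrate \eqref{eq:key}. Lemma~\ref{lem} with $\delta=\epsilon_n$, together with $(iii)$ and $(iv)$, gives
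\[
E_{f_0}w\le\frac1t+e^{(C+2)t/2}\Big\{e^{-(C+4)t/2}+e^{Ct-(M-2)^2t/8}\Big\}\le\frac1t+2e^{-t}\le\frac2t,
\]
because $(M-2)^2/8\ge3C/2+2$. Finally, $\Pi(U^C\mid\by_1,\dots,\by_n)\le w$.
\end{proof}

\begin{proof}[Construction for Example~\ref{ex:hell}]
We adapt the oscillating densities of the counterexample in \citet{BSW}, confining them to a short interval. Let $p=p_1=1$, let $h$ be the identity and let $f_0$ be uniform on $[0,1]$. Discrete coordinates can be added by multiplying all latent densities by one fixed density in further variables, which changes no distance or likelihood ratio.

Set $\eta_1=1/2$, $\eta_{k+1}=\eta_k^4$, $n_k=\eta_k^{-4}$ and $t_k=\eta_k^{-2}$. Let $\epsilon_n=\eta_k$ for $n_k\le n<n_{k+1}$, so that $n\epsilon_n^2\ge t_k$ in this range. Let $u_k$ be the density equal to $e^{-\eta_k^2}$ on $[0,1]$ and to $1-e^{-\eta_k^2}$ on $(1,2]$. Cut $[0,\eta_k/2]$ into $n_k^2=t_{k+1}$ equal cells. Let $\mathcal G_k$ consist of the $2^{t_{k+1}}$ densities that equal $0$ on the left or right half of each cell, equal $2$ on the other half, and agree with $f_0$ elsewhere. The prior gives mass $e^{-t_k}$ to $u_k$ and spreads mass $c\eta_k$ uniformly over $\mathcal G_k$, where $c>0$ makes the total one.

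Let $\F_n^*$ consist of $f_0$ and all these densities, so that $(iv)$ is trivial. Take $C=1$ and $n_k\le n<n_{k+1}$. Condition $(v)$ holds because $u_k\in B_n^*$. The $L_1$ ball of radius $\eta_k$ about $f_0$ contains $u_l$ and $\mathcal G_l$ for all $l\ge k$. Covering the other densities one by one, we use at most $2k\,2^{t_k}<e^{t_k}$ balls in all, which gives $(iii)$. For $n<n_1$ the conditions hold with $\epsilon_n=2$.

Now let $n=n_k$ and $W_k=\{f:d_H^2(f,f_0)<\eta_k/4\}$. We have $d_H^2(f,f_0)\ge\eta_l/4$ on $\mathcal G_l$, and $d_H^2(u_l,f_0)\ge1-e^{-\eta_l^2}\ge\eta_l^2/2$. Therefore
\[
\Pi(W_k)\le\sum_{l\ge k}e^{-t_l}+c\sum_{l>k}\eta_l=o(\eta_k).
\]
With probability at least $1-\eta_k^2/8$, no cell of $[0,\eta_k/2]$ contains two observations. In that case the average of $L_f$ over $\mathcal G_k$ equals $L_0$, so $m\ge c\eta_kL_0$. Hence
\[
E_{f_0}\,\Pi(W_k\mid\by_1,\dots,\by_n)\le\frac{\eta_k^2}{8}+\frac{\Pi(W_k)}{c\eta_k}\to0.\qedhere
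\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron et~al.(1999)]{BSW}
Barron, A., Schervish, M.~J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics}, 27:536--561.

\bibitem[Canale and Dunson(2015)]{CD}
Canale, A. and Dunson, D.~B. (2015). Bayesian multivariate mixed-scale density estimation. \emph{Statistics and Its Interface}, 8:195--201. arXiv:1110.1265.

\bibitem[Ghosal et~al.(2000)]{GGV}
Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531.

\bibitem[Gugushvili et~al.(2015)]{GMS}
Gugushvili, S., van der Meulen, F., and Spreij, P. (2015). Nonparametric Bayesian inference for multidimensional compound Poisson processes. \emph{Modern Stochastics: Theory and Applications}, 2:1--15. arXiv:1412.7739.

\bibitem[Jiang(2014)]{Jiang}
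Jiang, W. (2014). Some simple formulas for posterior convergence rates. \emph{International Scholarly Research Notices}, Article 469340. arXiv:1411.2907.

\bibitem[Kleijn(2017)]{Kleijn}
Kleijn, B.~J.~K. (2017). On the frequentist validity of Bayesian limits. arXiv:1611.08444.

\bibitem[Le~Cam(1986)]{LeCam}
Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, New York.

\bibitem[Martin and Hong(2012)]{MH}
Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. arXiv:1210.0103.

\bibitem[Norets and Pelenis(2022)]{NP}
Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity. \emph{Econometrica}, 90:1355--1377.

\bibitem[Schwartz(1965)]{Schwartz}
Schwartz, L. (1965). On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 4:10--26.

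\bibitem[Walker(2004)]{Walker}
Walker, S.~G. (2004). New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32:2028--2043.

\bibitem[Walker et~al.(2007)]{WLP}
Walker, S.~G., Lijoi, A., and Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \emph{Annals of Statistics}, 35:738--746.

\end{thebibliography}

\end{document}
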